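# Block Gibbs sampling for normal latent variable models with flat priors: Undecidability of the central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard errors reported with Gibbs sampler output are justified by a central limit theorem (CLT), which is usually established by a separate analysis of each model. This paper shows that the analysis cannot be made routine, even for a two-block sampler that draws only from normal distributions. We consider hierarchical normal models with unit error variances and a flat prior on the unknown coefficients. From any computer program we construct such a model, of fixed dimension, with a proper posterior and a Harris ergodic block Gibbs sampler. If the program halts on finitely many inputs, then every nonconstant function of the coefficients with a finite fifth moment satisfies the CLT and has asymptotically valid regenerative standard errors. Otherwise, both conclusions fail for a posterior mean and for a posterior probability. Hence the CLT is undecidable within this class of models. It cannot be decided in the limit either: no computable diagnostic is consistent, even with access to the model and unlimited simulation. The constructed models are large and artificial, so the result restricts general methods rather than the analysis of any familiar model.

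*Key words and phrases.* Central limit theorem, Convergence diagnostic, Data augmentation, Hilbert's tenth problem, Improper prior, Poincaré inequality, Regeneration

## 1 Introduction

Consider the hierarchical normal model

$$V_j=a_j(\beta)+\sum_{i<j}b_{ji}(\beta)V_i+\varepsilon_j\,,\qquad j=1,\dots,J, \tag{1}$$

where the $\varepsilon_j$ are iid $\mathrm N(0,1)$, the parameter $\beta\in\mathbb R^d$ is unknown, and the $a_j$ and $b_{ji}$ are known affine functions with integer coefficients. Some of the $V_j$ are observed, and $y$ denotes their values. The others form the vector $u$ of latent variables, or random effects. We place a flat prior on $\beta$.

Factor models and linear state space models with unit error variances have this form. So does the one-way random effects model $Y_{ij}=\mu+\tau u_i+\varepsilon_{ij}$ with $u_i\sim\mathrm N(0,1)$. There, the flat prior on $\tau$ is the prior for the random effects standard deviation that Gelman (2006) recommends.

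The posterior density satisfies

$$\pi(\beta,u)\propto\exp\Big\{-\frac12\sum_{j=1}^J\Big(V_j-a_j(\beta)-\sum_{i<j}b_{ji}(\beta)V_i\Big)^2\Big\},$$

where $y$ is omitted from the notation. The exponent is quadratic in $\beta$ and also quadratic in $u$, so the natural way to explore $\pi$ is a block Gibbs sampler with two normal updates. Given $\beta^{(n)}$, it draws $u^{(n+1)}\sim\pi(u\mid\beta^{(n)})$ and then $\beta^{(n+1)}\sim\pi(\beta\mid u^{(n+1)})$. A posterior expectation $\mathrm E_\pi g$ is estimated by $\overline g_n=n^{-1}\sum_{j<n}g(\beta^{(j)})$. The usual assessment of this estimate relies on a CLT,

$$\sqrt n\,(\overline g_n-\mathrm E_\pi g)\xrightarrow{\mathrm d}\mathrm N(0,\sigma_g^2),\qquad \sigma_g^2<\infty. \tag{2}$$

Standard errors can be obtained by regenerative simulation (Mykland, Tierney and Yu, 1995; Hobert, Jones, Presnell and Rosenthal, 2002). Suppose the transition density $k$ satisfies a *minorization condition*

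$$k(\beta',u'\mid\beta,u)\ge s(\beta,u)\,\nu(\beta',u'), \tag{3}$$

where $\nu$ is a probability density, $s\ge0$ and $\mathrm E_\pi s>0$. The chain can then be cut into iid tours. Let $N_i$ be the length of the $i$th tour and $S_i$ the sum of $g$ over it. After $R$ tours, the estimate and its studentized error are

$$\widetilde g_R=\frac{\sum_{i=1}^RS_i}{\sum_{i=1}^RN_i}\,,\qquad Z_R=\frac{(\widetilde g_R-\mathrm E_\pi g)\sum_{i=1}^RN_i}{\big\{\sum_{i=1}^R(S_i-\widetilde g_RN_i)^2\big\}^{1/2}}\,.$$

We call the regenerative standard error *valid* if $Z_R\xrightarrow{\mathrm d}\mathrm N(0,1)$.

Tan and Hobert (2009) justified this method for the one-way model with improper priors by proving geometric ergodicity. Their aim was to make Gibbs output as trustworthy as iid output. They identified the model-specific convergence analysis as the price of doing so, and noted that improper priors make it harder. The analysis has since been carried out for much larger families, notably by Román and Hobert (2012).

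It is natural to ask whether this work can be done once and for all, at least for conditionally conjugate models. One might hope for a checkable necessary and sufficient condition for (2). Failing that, one might hope that a long enough simulation would reveal whether (2) holds. We show that both hopes fail for the class (1).

Number all computer programs in a standard way, and let $W_m$ be the set of nonnegative integer inputs on which program $m$ halts.

**Theorem 1.** *There is an algorithm that constructs from each $m$ a model $\mathcal M_m$ of the form (1). The numbers of parameters, latent variables and observations do not depend on $m$. Under the flat prior, and for every data vector $y$, the posterior is proper, $\mathrm E_\pi|\beta|^5<\infty$, both conditional distributions are nondegenerate normal, and the block Gibbs chain is Harris ergodic. Moreover, the following statements hold for every starting point and every minorization (3).*

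1. *Suppose $W_m$ is finite. If $g=g(\beta)$ is not almost surely constant and $\mathrm E_\pi|g|^5<\infty$, then (2) holds with $\sigma_g^2>0$, and the regenerative standard error is valid.*
2. *Suppose $W_m$ is infinite. If $g(\beta)=\beta_1$, or $g(\beta)=I(\beta_1>c)$ for some real $c$, then $n^{0.495}(\overline g_n-\mathrm E_\pi g)$ does not converge to zero in probability. In particular, (2) fails. The regenerative standard error is not valid.*

Deciding whether $W_m$ is finite is strictly harder than the halting problem, and this has a statistical consequence. By a *diagnostic* we mean a randomized algorithm that receives a model and an integer $n$, halts with probability one, and answers "the CLT holds" or "the CLT fails". It may inspect the model and simulate any number of chains, for any finite time and to any finite precision. It is *consistent* for a model if the probability of a correct answer tends to one as $n\to\infty$. No uniformity over models is required.

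**Corollary 1.** *Take $y=0$ and $g(\beta)=\beta_1$.*

1. *No algorithm decides whether (2) holds for $\mathcal M_m$.*
2. *No diagnostic is consistent for all of the models $\mathcal M_m$.*
3. *Fix a recursively axiomatized theory that can express (2) for these models and proves no false instance of (2) or its negation. Then (2) is true but unprovable for some $\mathcal M_m$, and false but irrefutable for another.*

The difficulty in proving Theorem 1 is that a normal distribution is concentrated on an ellipsoid, so one update cannot choose among separated states of a machine. We use long, thin ellipsoids whose orientation varies with position. Far out in the tails, successive steps then follow a family of helices, and a helix can recognize integers. We arrange for the chain to escape from every helix except those that encode a minimal solution of a Diophantine equation. Finitely many such traps are harmless, while infinitely many destroy the CLT.

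Several limitations on convergence assessment are already known. Bhatnagar, Bogdanov and Mossel (2010) proved hardness results, including PSPACE-completeness, for finite chains specified by circuits. Those problems are decidable, and a finite irreducible chain always has a CLT. Smola (2026) shows that a finite list of diagnostics cannot certify convergence, and Brown (2026) shows that diagnostics based on output are unreliable for independence samplers. Corollary 1 allows the diagnostic to know the model, and asks only that it be right in the limit. Outside statistics, Gamarnik (2002) proved that stability of constrained random walks is undecidable, and Cubitt, Perez-Garcia and Wolf (2015) did the same for the spectral gap of quantum lattice systems. Neither construction gives a Gibbs sampler for a conjugate model.

The proof borrows several ideas. The use of trigonometric functions to turn Diophantine problems into real ones is due to Richardson (1968). Section 3.1 uses a continuous form of the path method (Diaconis and Stroock, 1991), and its conclusion is related to the weak Poincaré inequalities of Andrieu, Lee, Power and Wang (2022). Section 3.2 uses the Fourier perturbation of a Markov operator, which goes back to Nagaev (1957). For the general relationship between CLTs and variance conditions, see Häggström and Rosenthal (2007) and Brown, Rosenthal and Zhou (2026).

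Section 2 constructs the models, and Section 3 analyzes their samplers. Section 4 treats regeneration and completes the proofs of Theorem 1 and Corollary 1. Section 5 discusses the scope of the result. Appendix A states the published results that we use, and Appendix B proves four lemmas from Section 2.

## 2 Construction of the Block Gibbs Sampler

Write $\langle v\rangle=(1+|v|^2)^{1/2}$. Positive constants $C$ and $c$, and those implied by $O(\cdot)$, may depend on $m$, $y$ and $g$. No exponent below depends on any of these.

### 2.1 Integer zeros, leaves and exits

By Appendix A.1, there is a fixed integer polynomial $U$ such that an integer $j$ belongs to $W_m$ if and only if $U(m,j,p_3,\dots,p_q)=0$ has an integer solution. For $p\in\mathbb R^q$, put

$$D(p)=U(m,p_2,\dots,p_q)^2+(p_1-p_2^2-\dots-p_q^2)^2 .$$

Let $\delta\ge4$ be an integer that bounds the degree of $D$ for all $m$. Every integer zero of $D$ satisfies $p_1\le|p|\le p_1+1$.

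Call an integer zero $p$ *minimal* if no integer zero $x$ has $x_2=p_2$ and $|x|<|p|$. Each element of $W_m$ is the second coordinate of a finite, positive number of minimal zeros. Thus

$$W_m\text{ is finite}\iff D\text{ has finitely many minimal zeros}. \tag{4}$$

The parameter of our model is

$$\beta=(p,\lambda,r,x,w,z)\in\mathbb R^q\times\mathbb R\times\mathbb R\times\mathbb R^q\times\mathbb C^q\times\mathbb R .$$

We identify $\mathbb C$ with $\mathbb R^2$, so $d=4q+3$ and $\beta_1=p_1$. Products and exponentials of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$.

Define the *phase* $\phi(\beta)=we^{-\mathrm i\lambda x}$. A *leaf* is a level set of $(p,\lambda,r,\phi)$. On a leaf, $x$ and $z$ vary freely while $w=\phi e^{\mathrm i\lambda x}$ rotates. For a direction $\xi\in\mathbb R^d$, set

$$\Omega(\beta)\xi=\big(\xi_p,\ \xi_\lambda,\ \xi_r,\ \xi_w-\mathrm i\lambda w\,\xi_x\big)\in\mathbb R^{3q+2}.$$

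This vanishes when $\xi$ is tangent to the leaf through $\beta$. The matrix $\Omega(\beta)$ has polynomial entries, although the phase is transcendental.

Let $H=\langle p\rangle^{2\delta}$, $o_1=0$, $o_2=\mathbf 1$ and $o_3=p$. Define

$$\begin{aligned}
F_0&=(\lambda-6)^2-1,\\
F_i&=H^4\big\{|w-\mathbf 1|^2+D(p)^2-100|x-o_i|^2\big\}-1,\qquad i=1,2,3,\\
F_4&=2|p|^2-2|x|^2-1-H^2\big\{|w-\mathbf 1|^2+D(x)^2+(x_2-p_2)^2\big\}.
\end{aligned}$$

These are integer polynomials in $(p,\lambda,x,w)$ of degree at most $10\delta$. A point at which some $F_i\ge0$ is called an *exit*. Roughly speaking, $F_0,\dots,F_3$ give a leaf an exit unless $\phi\approx\mathbf 1$, $\lambda\approx2\pi$ and $p$ is near an integer zero. If that zero is not minimal, $F_4$ gives an exit. The next two lemmas, proved in Appendix B.1, make this precise.

**Lemma 1.** *Suppose $|p|$ is sufficiently large and no minimal zero lies within distance $1$ of $p$. Then every leaf with this value of $p$ contains an exit with $|x|\le|p|+1$.*

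For a minimal zero $p^*$, define

$$t=p_1^*,\qquad \eta=t^{-5\delta},\qquad \iota(\beta)=\big(p-p^*,\ \lambda-2\pi,\ r-1,\ \phi(\beta)-\mathbf 1\big). \tag{5}$$

**Lemma 2.** *If $t$ is sufficiently large and $|\iota(\beta)|\le\eta$, then $F_i(\beta)\le-1/2$ for $i=0,\dots,4$.*

Now put

$$G(\beta)=r\prod_{i=0}^4\big(z^{10\delta}-F_i\big),\qquad A(\beta)=G(\beta)^{100d}\,\Omega(\beta).$$

The polynomial $G$ has degree at most $50\delta+1$, and $G\ge2^{-6}$ under the hypotheses of Lemma 2. Our sampler will move comparatively quickly in directions for which $A(\beta)\xi=0$. These include directions along a leaf, and all directions at a zero of $G$.

### 2.2 The model

Set

$$\Delta=6000\,\delta d,\qquad K=100\Delta,\qquad M=350\Delta .$$

The entries of $A$ have degree at most $\Delta$. For a word $\mu=i_1\cdots i_j$ in the letters $1,\dots,d$, let $\beta^\mu=\beta_{i_1}\cdots\beta_{i_j}$. Write $A_{li}(\beta)=\sum_\mu c_{li\mu}\beta^\mu$ with integer coefficients, summing over words of length at most $\Delta$.

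The model $\mathcal M_m$ consists of the following variables. Each occurrence of $\varepsilon$ denotes a new independent $\mathrm N(0,1)$ error.

- (a) $\zeta_j\sim\mathrm N_d(0,I)$ and $Y_j=\beta^{\mathsf T}\zeta_j+\varepsilon$, for $j=1,\dots,M$.
- (b) One variable $\beta_i+\varepsilon$ for each $i=1,\dots,d$.
- (c) $T_1=\beta_1+\varepsilon$, and $T_{j+1}=\beta_1T_j+\varepsilon$ for $1\le j<K$.
- (d) $Q_{\mu i}=\beta_iQ_\mu+\varepsilon$ for every word $\mu i$ of length at most $\Delta$, where $Q_\emptyset=T_K$.
- (e) For each entry of $A$, the variables $B^0_{li}=\sum_\mu c_{li\mu}Q_\mu+\varepsilon$ and $B^{j+1}_{li}=\beta_1B^j_{li}+\varepsilon$ for $0\le j<K$.
- (f) One variable $\sum_i\beta_iB^K_{li}+\varepsilon$ for each row $l$ of $A$.

Only $Y_1,\dots,Y_M$ are observed. This model has the form (1), it is computable from $m$, and only the integers $c_{li\mu}$ depend on $m$.

Given $\beta$, the observations are iid $\mathrm N(0,\langle\beta\rangle^2)$. Therefore the marginal posterior density, which we also denote by $\pi$, satisfies

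$$\pi(\beta)\propto\langle\beta\rangle^{-M}\exp\Big\{-\frac{|y|^2}{2\langle\beta\rangle^2}\Big\},\qquad c\langle\beta\rangle^{-M}\le\pi(\beta)\le C\langle\beta\rangle^{-M}. \tag{6}$$

The posterior is proper, and $\beta$ has all moments of order less than $M-d$. The law of $u$ given $\beta$ is nondegenerate normal. So is the law of $\beta$ given $u$, because (b) makes its precision matrix at least $I$. The transition density is thus continuous and strictly positive. It follows that minorizations (3) exist and that the chain is Harris ergodic (Appendix A.2).

From now on, let $\varepsilon$ denote the vector of errors in (b)–(f), regarded as a function of $(\beta,u)$. The observations do not depend on these errors. Hence $\varepsilon$ is standard normal and independent of $\beta$ under the posterior. Solving the recursions gives

$$\begin{aligned}
|T_j-\beta_1^j|&\le C\langle\beta_1\rangle^{j-1}|\varepsilon|,\\
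|Q_\mu-\beta^\mu T_K|&\le C\langle\beta\rangle^{\Delta}|\varepsilon|,\\
|B^j_{li}-\beta_1^jA_{li}(\beta)T_K|&\le C\langle\beta_1\rangle^{j}\langle\beta\rangle^{\Delta}|\varepsilon|.
\end{aligned}\tag{7}$$

### 2.3 The marginal chain

The sequence $\{\beta^{(n)}\}$ is a reversible Markov chain whose operator $P$ is positive on $L_2(\pi)$ (Liu, Wong and Kong, 1994). Let $\beta\to u\to\beta'$ be one stationary transition, and put $\hat f(u)=\mathrm E[f(\beta)\mid u]$. The Dirichlet form of $P$ is

$$\mathcal E(f)=\int f\,(I-P)f\,d\pi=\tfrac12\mathrm E\{f(\beta)-f(\beta')\}^2=\mathrm E\{f(\beta)-\hat f(u)\}^2 .$$

For complex $f$, we add the forms of the real and imaginary parts.

The next two lemmas, proved in Appendix B.2, control the motion of the chain from both sides.

**Lemma 3.** *Let $f$ be bounded and measurable. Then $h=Pf$ is continuously differentiable, and there is a function $v\ge0$ such that $\int v\,d\pi=\mathcal E(f)$, $(f-h)^2\le v$ and*

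$$|\partial_\xi h(\beta)|\le C\sqrt{v(\beta)}\;\langle\beta\rangle^{\Delta}\langle\beta_1\rangle^{K}\Big\{|\xi|+\langle\beta_1\rangle^{K}|A(\beta)\xi|\Big\}. \tag{8}$$

*In particular,*

$$|\partial_\xi h(\beta)|\le C\sqrt{v(\beta)}\;\langle\beta\rangle^{2\Delta}\langle\beta_1\rangle^{2K}|\xi|. \tag{9}$$

**Lemma 4.** *Use the notation (5), with $t$ sufficiently large. Suppose that $|\iota(\beta)|\le\eta$ and $|\beta|\le2t^2$, and that $\varepsilon(\beta,u)$ and $\varepsilon(\beta',u)$ both have norm at most $\sqrt t$. Then*

$$|\beta'-\beta|\le Ct^{1/2-K}\qquad\text{and}\qquad|\iota(\beta')-\iota(\beta)|\le Ct^{2\Delta+3-2K}.$$

## 3 Convergence of the Marginal Chain

### 3.1 A weighted Poincaré inequality

**Proposition 1.** *Let $\alpha=204\Delta$ if $W_m$ is finite, and $\alpha=406\Delta$ otherwise. For every bounded measurable $f$ there is a number $c_f$ such that*

$$\int|f-c_f|^2\langle\beta\rangle^{-\alpha}\,d\pi\le C\,\mathcal E(f), \tag{10}$$

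*where $C$ does not depend on $f$.*

*Proof.* We may take $f$ real. Let $h$ and $v$ be as in Lemma 3. Since $\int(f-h)^2d\pi\le\mathcal E(f)$, it suffices to prove (10) with $h$ in place of $f$ on the left.

Fix $L\ge1$ and put $\rho=L^{-6051\delta}$. Let $\mathcal B$ be a ball of radius $\rho$ whose center $\beta^\circ$ satisfies $|\beta^\circ|\le L$. We construct volume-preserving bijections $\Phi_\tau$ of $\mathbb R^d$, for $0\le\tau\le3$, that are continuous and piecewise smooth in $\tau$ and have the following properties.

- $\Phi_0$ is the identity.
- $\Phi_\tau(\mathcal B)\subset\{|\beta|\le CL\}$ for all $\tau$.
- $\Phi_3(\mathcal B)$ lies in a ball $\mathcal B_0$ that does not depend on $L$ or $\beta^\circ$.
- For $\beta\in\mathcal B$,

$$\Big|\frac{d}{d\tau}h(\Phi_\tau\beta)\Big|\le CL^{b}\sqrt{v(\Phi_\tau\beta)}, \tag{11}$$

where $b=101\Delta+3$ if $W_m$ is finite and $b=202\Delta+1$ otherwise.

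If $W_m$ is infinite, use the translations $\Phi_\tau\beta=\beta-\tau\beta^\circ/3$ and apply (9).

Now suppose $W_m$ is finite. By (4), there is a constant $L_1$ such that Lemma 1 applies whenever $|p|\ge L_1$. If $|p^\circ|<L_1$, use the same translations. The first coordinate stays bounded, so (9) gives (11) with the smaller exponent $2\Delta+1$.

If $|p^\circ|\ge L_1$, the leaf through $\beta^\circ$ has an exit at some $x'$ with $|x'|\le L+1$. Choose $i$ with $F_i\ge0$ there, and let $z'$ be the nonnegative $(10\delta)$th root of that value. Then $z'\le CL$, by the degree bound on $F_i$. We move in three stages, each taking unit time.

*Stage 1.* Keep $(p,\lambda,r)$ fixed and apply

$$(x,w,z)\mapsto\Big(x+\tau(x'-x^\circ),\ we^{\mathrm i\lambda\tau(x'-x^\circ)},\ z+\tau(z'-z^\circ)\Big).$$

For fixed $\lambda$ this is a translation combined with rotations, so it preserves volume. Every point stays on its own leaf. Thus the velocity $\xi$ of a point from $\mathcal B$ satisfies $A\xi=0$ and $|\xi|\le CL^3$. The image of $\mathcal B$ stays within distance $CL^2\rho$ of the image of its center.

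*Stage 2.* Translate in the $r$ coordinate until the center has $r=0$. Throughout this stage the center satisfies $z^{10\delta}=F_i$, so $G=0$ there.

*Stage 3.* Translate along a straight line until the center reaches the origin. Throughout this stage the center satisfies $r=0$, so again $G=0$ there.

In Stages 2 and 3, every moving point is within $CL^2\rho$ of a zero of $G$. Hence

$$|G|\le CL^{50\delta+2}\rho\le CL^{-6000\delta}\qquad\text{and}\qquad|G|^{100d}\le CL^{-K}.$$

In these stages $|\xi|\le CL$ and $|\Omega\xi|\le CL^3$, so $|A\xi|\le CL^{3-K}$. In all three stages, (8) now gives (11) with exponent $\Delta+K+3=b$. The other listed properties follow from the construction, since $L^2\rho\le1$.

We next integrate (11). The Cauchy–Schwarz inequality, preservation of volume and (6) yield

$$\int_{\mathcal B}(h-h\circ\Phi_3)^2\,d\beta\le CL^{2b}\int_{|\beta|\le CL}v\,d\beta\le CL^{2b+M}\mathcal E(f).$$

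Let $c_f$ be the Lebesgue average of $h$ over $\mathcal B_0$. The Poincaré inequality on $\mathcal B_0$, together with (9) and (6), gives

$$\int_{\mathcal B}(h\circ\Phi_3-c_f)^2\,d\beta\le\int_{\mathcal B_0}(h-c_f)^2\,d\beta\le C\mathcal E(f).$$

The set $\{|\beta|\le L\}$ can be covered by $C(L/\rho)^d\le CL^{1.01\Delta}$ balls of the kind considered. In both cases, $2b+1.01\Delta\le\alpha-1$. Consequently,

$$\int_{|\beta|\le L}(h-c_f)^2\,d\beta\le CL^{\alpha+M-1}\mathcal E(f).$$

Multiplying by $L^{-\alpha-M}$, summing over $L=1,2,4,\dots$ and using (6) proves the result. $\square$

### 3.2 Traps

**Proposition 2.** *Suppose $W_m$ is infinite. Let $g\in L_2(\pi)$, and suppose that $g_0=g-\mathrm E_\pi g$ is bounded below by a positive constant for all $\beta$ with $\beta_1$ sufficiently large. Then, for the stationary chain, $n^{-0.505}\sum_{j<n}g_0(\beta^{(j)})$ does not converge to zero in probability.*

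*Proof.* By (4), there is a sequence of minimal zeros with $t=p_1^*\to\infty$. All limits are taken along this sequence. In the notation (5), define

$$\chi(\beta)=\Big(1-\frac{|\iota(\beta)|}{\eta}\Big)_+\min\Big\{1,\Big(2-\frac{|\beta|}{t^2}\Big)_+\Big\}.$$

We first show that, for large $t$,

$$\int g_0\chi\,d\pi\ge ct^{-351\Delta}\qquad\text{and}\qquad\mathcal E(\chi)\le Ct^{-745\Delta}. \tag{12}$$

For fixed $(\lambda,x)$, the map $w\mapsto\phi$ is a rotation. The set where $|\iota|\le\eta/2$, $|x|\le1$ and $|z|\le1$ therefore has volume $c\eta^{3q+2}\ge ct^{-\Delta}$. On this set, $\chi\ge1/2$ and $|\beta|\le2t$. Also, $\beta_1\ge t-1$ wherever $\chi>0$, so $g_0\ge c$ there. The first part of (12) follows from (6).

For the second part, reversibility gives

$$\mathcal E(\chi)\le\mathrm E\big[\{\chi(\beta)-\chi(\beta')\}^2\,I(\chi(\beta)>0)\big].$$

Both $(\beta,u)$ and $(\beta',u)$ have the posterior law, so each of their error vectors is standard normal. The probability that either has norm above $\sqrt t$ is at most $Ce^{-t/4}$. Outside that event, Lemma 4 applies whenever $\chi(\beta)>0$.

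The first factor of $\chi$ then changes by at most $Ct^{5\delta+2\Delta+3-2K}$. The second changes by at most $Ct^{1/2-K}$, and does not change unless $|\beta|\ge t^2-1$. We have $|\beta|\ge t-1$ when $\chi(\beta)>0$, and $\pi(|\beta|\ge L)\le CL^{d-M}$. Hence

$$\mathcal E(\chi)\le Ct^{10\delta+4\Delta+6-4K}\,t^{d-M}+Ct^{1-2K}\,t^{2d-2M}+Ce^{-t/4}\le Ct^{-745\Delta}.$$

This proves (12).

Suppose, for a contradiction, that the normalized sums tend to zero in probability. Put

$$\kappa=t^{-2000\Delta},\qquad\theta=\kappa^{0.505}=t^{-1010\Delta}.$$

Let $\Lambda$ be independent of the chain, with $\Pr(\Lambda=j)=\kappa(1-\kappa)^j$ for $j\ge0$. Define

$$\psi(\beta)=\mathrm E\Big[\exp\Big\{\mathrm i\theta\sum_{j=0}^{\Lambda}g_0(\beta^{(j)})\Big\}\,\Big|\,\beta^{(0)}=\beta\Big].$$

Since $\Lambda\to\infty$ in probability and $\kappa\Lambda$ is tight, our supposition gives $\int\psi\,d\pi\to1$. Because $|\psi|\le1$, it follows that $\psi\to1$ in $L_2(\pi)$.

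Conditioning on the first step gives $e^{-\mathrm i\theta g_0}\psi=\kappa+(1-\kappa)P\psi$. Therefore

$$(I-P)\psi=\mathrm i\theta g_0\psi+\omega,\qquad|\omega|\le\tfrac12\theta^2g_0^2+2\kappa, \tag{13}$$

and $\int|\omega|\,d\pi\le C\kappa$. Multiply (13) by the complex conjugate of $\psi$, integrate, and take real parts. The term $\mathrm i\theta\int g_0|\psi|^2d\pi$ is purely imaginary, so $\mathcal E(\psi)\le C\kappa$.

Next multiply (13) by $\chi$ and integrate. The Cauchy–Schwarz inequality for $\mathcal E$, together with (12), gives

$$\Big|\int g_0\psi\chi\,d\pi\Big|\le\frac{\sqrt{\mathcal E(\psi)\mathcal E(\chi)}+C\kappa}{\theta}\le Ct^{-362\Delta}. \tag{14}$$

On the other hand, Proposition 1 gives

$$\int|\psi-c_\psi|^2\langle\beta\rangle^{-406\Delta}\,d\pi\le C\kappa .$$

Since $\psi\to1$ in $L_2(\pi)$, this forces $c_\psi\to1$. Since $|\beta|\le2t^2$ on the support of $\chi$, it also gives

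$$\Big|\int g_0(\psi-c_\psi)\chi\,d\pi\Big|\le Ct^{406\Delta}\sqrt\kappa=Ct^{-594\Delta}.$$

By (12), the left side of (14) is therefore at least $ct^{-351\Delta}$ for large $t$. This contradicts (14). $\square$

## 4 Regeneration, the CLT and Undecidability

### 4.1 The studentized error

Fix a minorization (3) and a function $g\in L_1(\pi)$. The centered tour sums $S_i^*=S_i-N_i\mathrm E_\pi g$ are iid with mean zero. The following lemma needs no assumption on the convergence rate.

**Lemma 5.** *The regenerative standard error is valid if and only if $S_1^*$ is in the domain of attraction of a nondegenerate normal law.*

*Proof.* Write $\Sigma=\sum_{i\le R}S_i^*$ and $N=\sum_{i\le R}N_i$. Let $Z_R^*=\Sigma/\{\sum_{i\le R}(S_i^*)^2\}^{1/2}$, with $0/0=0$. The numerator of $Z_R$ is also $\Sigma$, and

$$S_i-\widetilde g_RN_i=S_i^*-\Sigma N_i/N .$$

If $\Sigma=0$, both statistics vanish. Otherwise, the triangle inequality in $\mathbb R^R$ gives

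$$\Big|\frac1{Z_R}-\frac1{Z_R^*}\Big|\le\frac{(\sum_{i\le R}N_i^2)^{1/2}}{N}\le\Big(\frac{\max_{i\le R}N_i}{N}\Big)^{1/2}.$$

The right side tends to zero almost surely, because $\mathrm EN_1<\infty$. So $Z_R$ is asymptotically standard normal exactly when $Z_R^*$ is. The theorem of Giné, Götze and Mason (Appendix A.3) completes the proof. $\square$

### 4.2 Proof of Theorem 1

The assertions preceding parts 1 and 2 were established in Section 2.2.

It is enough to study ergodic averages under stationarity. Indeed, from any starting point, the law of the chain after time $n_0$ approaches the stationary path law in total variation as $n_0\to\infty$. Any fixed number of initial terms is negligible under our normalizations.

Let $\tau_0<\tau_1<\cdots$ be the regeneration times of the stationary chain. The tours after $\tau_0$ are iid with the usual law, and $\tau_R/R\to\mathrm EN_1$ almost surely.

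*Part 1.* Put $g_0=g-\mathrm E_\pi g$. Since $340\Delta<M-d$, Hölder's inequality and (6) give

$$\int g_0^2\langle\beta\rangle^{204\Delta}d\pi\le\Big(\int|g_0|^5d\pi\Big)^{2/5}\Big(\int\langle\beta\rangle^{340\Delta}d\pi\Big)^{3/5}<\infty .$$

For bounded $f$, the Cauchy–Schwarz inequality and Proposition 1 then yield

$$\Big|\int g_0f\,d\pi\Big|^2=\Big|\int g_0(f-c_f)\,d\pi\Big|^2\le C\mathcal E(f).$$

This extends to all $f\in L_2(\pi)$ by continuity. The Kipnis–Varadhan theorem (Appendix A.3) gives (2) and its functional version. Positivity of $P$ implies $\sigma_g^2\ge\mathrm{Var}_\pi g>0$.

Applying the functional CLT at time $\tau_R$ gives

$$R^{-1/2}\sum_{i\le R}S_i^*\xrightarrow{\mathrm d}\mathrm N\big(0,\ \sigma_g^2\,\mathrm EN_1\big).$$

Lemma 5 shows that the regenerative standard error is valid.

*Part 2.* Both choices of $g$ satisfy the hypotheses of Proposition 2. For the indicator, this uses $\pi(\beta_1>c)<1$. The assertion about $\overline g_n$ follows.

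Suppose the regenerative standard error were valid. By Lemma 5 and Appendix A.3, we would have $R^{-0.505}\sum_{i\le R}S_i^*\to0$ almost surely. The sum $\sum_{j<n}g_0(\beta^{(j)})$ consists of at most $n$ complete tours, an initial piece and a final piece.

The initial piece is bounded by an almost surely finite variable. The final piece is bounded by the sum of $|g_0|$ since the last regeneration before time $n$. In the two-sided stationary chain with its regeneration indicators, that sum is almost surely finite and its law does not depend on $n$. Hence $n^{-0.505}\sum_{j<n}g_0(\beta^{(j)})\to0$ in probability, which contradicts Proposition 2. $\square$

### 4.3 Proof of Corollary 1

By Theorem 1, the set of $m$ for which (2) holds is $\mathrm{Fin}=\{m:W_m\text{ is finite}\}$. This set is not computable (Appendix A.1), which proves part 1.

For part 2, suppose a consistent diagnostic exists, and let $a(m,n)$ be the probability that it answers "the CLT holds". This probability can be computed to within $1/10$. To do so, enumerate the halting computations on finite strings of random bits until their total probability exceeds $9/10$. The search ends because the diagnostic halts with probability one. Comparing the approximation with $1/2$ gives a computable function of $(m,n)$ that converges to the indicator of $\mathrm{Fin}$ as $n\to\infty$. By Appendix A.1, no such function exists.

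For part 3, the set of $m$ for which the theory proves (2) is a recursively enumerable subset of $\mathrm{Fin}$. The set for which it refutes (2) is a recursively enumerable subset of the complement. Neither $\mathrm{Fin}$ nor its complement is recursively enumerable, so both inclusions are strict. $\square$

*Remark 1.* The flat prior is essential to this construction. Suppose it is replaced by $\mathrm N_d(0,\sigma_0^2I)$, with any finite $\sigma_0^2>0$. The law of $u$ given $\beta$ is unchanged, so Lemma 3 still holds. Up to a factor bounded above and below, $\langle\beta\rangle^{-404\Delta}\pi(\beta)$ is now strongly log-concave. (Replace $\langle\beta\rangle^2$ by $C+|\beta|^2$ with $C$ large.) It therefore satisfies a Poincaré inequality (Bakry, Gentil and Ledoux, 2014, Chapter 4), and (9) gives (10) with $\alpha=404\Delta$. All moments of $\beta$ are now finite. The proof of part 1 then gives the CLT for every $m$ and every $g(\beta)$ with a finite moment of some order above two.

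## 5 Discussion

Results such as those of Tan and Hobert (2009) give checkable sufficient conditions under which Monte Carlo standard errors can be trusted. Theorem 1 shows that, for the class (1) with a flat prior, no effectively listed collection of valid, checkable conditions covers all the good cases. Proposition 1 and part 1 of the theorem also show that the issue is not one specially chosen function. Either every function of $\beta$ with five moments has a CLT, or an elementary posterior probability does not.

Three limitations should be kept in mind. First, the models $\mathcal M_m$ are very large, and most of their latent variables could be integrated out. Their marginal posterior (6) is simple, so it is the behavior of the sampler that is undecidable. Narrower families may well have complete criteria. Second, the theorem concerns the CLT and studentization. We do not claim that the chain is geometrically ergodic when $W_m$ is finite. Third, failure of asymptotic normality for $Z_R$ does not by itself show that a given interval undercovers.

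We have made no effort to optimize the exponents $5$ and $0.495$. A more interesting question is whether the CLT remains undecidable when the latent variables in (1) are required to be independent a priori, as they are in a factor model.

# APPENDICES

## A Background

### A.1 Computability

The Davis–Putnam–Robinson–Matiyasevich theorem states that every recursively enumerable set of tuples of nonnegative integers is a projection of the set of nonnegative integer zeros of an integer polynomial (Matiyasevich, 1993). Apply it to $\{(m,j):j\in W_m\}$, and express each nonnegativity constraint using four squares. This gives the polynomial $U$ of Section 2.1.

The set $\mathrm{Fin}$ is $\Sigma_2^0$-complete, and hence is not a $\Delta_2^0$ set. In particular, neither it nor its complement is recursively enumerable. By Shoenfield's limit lemma, its indicator is not the pointwise limit in $n$ of a total computable function of $(m,n)$. See Soare (1987, Chapters III and IV).

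### A.2 Markov chains

A chain with a strictly positive transition density and an invariant probability measure is Harris ergodic. It therefore converges in total variation from every starting point (Tan and Hobert, 2009, Appendix A).

Under (3), such a chain regenerates infinitely often, and its complete tours are iid. They satisfy $\mathrm EN_1=1/\mathrm E_\pi s$ and, for $g\in L_1(\pi)$, $\mathrm ES_1=\mathrm EN_1\,\mathrm E_\pi g$ (Mykland et al., 1995; Hobert et al., 2002).

### A.3 Limit theorems

Consider a stationary, ergodic, reversible chain and a centered function $g_0\in L_2(\pi)$. Suppose that $|\int g_0f\,d\pi|^2\le C\mathcal E(f)$ for all $f\in L_2(\pi)$. Kipnis and Varadhan (1986) proved that the partial sums of $g_0$ then satisfy the functional CLT. The limiting variance is the integral of $(1+x)/(1-x)$ against the spectral measure of $g_0$, and it is finite.

For iid $X_1,X_2,\dots$, Giné, Götze and Mason (1997) proved that

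$$\frac{\sum_{i\le R}X_i}{(\sum_{i\le R}X_i^2)^{1/2}}\xrightarrow{\mathrm d}\mathrm N(0,1)$$

if and only if $X_1$ has mean zero and lies in the domain of attraction of a nondegenerate normal law. Such a variable has finite absolute moments of every order $a<2$. The Marcinkiewicz–Zygmund strong law then gives $R^{-1/a}\sum_{i\le R}X_i\to0$ almost surely for $1<a<2$.

## B Technical Details

### B.1 Exits and minimal zeros

We use repeatedly that $D$ has Lipschitz constant $O(L^{\delta-1})$ on the ball of radius $L\ge1$ about the origin.

*Proof of Lemma 1.* Fix a leaf, on which $w=\phi e^{\mathrm i\lambda x}$. For large $|p|$, the points $o_1,o_2,o_3$ have norm at most $|p|+1$. We may therefore assume that $F_0<0$, and that $F_i<0$ at $x=o_i$ for $i=1,2,3$. Then $5<\lambda<7$, and each of

$$|\phi-\mathbf 1|,\qquad|\phi e^{\mathrm i\lambda}-\mathbf 1|,\qquad|\phi e^{\mathrm i\lambda p}-\mathbf 1|,\qquad|D(p)|$$

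is less than $H^{-2}$.

The first two bounds give $|e^{\mathrm i\lambda}-1|\le2H^{-2}$, so $\lambda=2\pi+O(H^{-2})$. The first and third then give $|e^{2\pi\mathrm ip}-\mathbf 1|=O(|p|H^{-2})$. Thus $p$ lies within $O(|p|H^{-2})$ of an integer point $p^*$. It follows that $D(p^*)=O(|p|^\delta H^{-2})$. Since $D(p^*)$ is an integer, it is zero when $|p|$ is large.

By hypothesis, $p^*$ is not minimal. There is therefore an integer zero $x'$ with $x'_2=p_2^*$ and $|x'|^2\le|p^*|^2-1$. In particular, $|x'|\le|p|+1$. At $x=x'$ on our leaf, $D(x')=0$, while $|w-\mathbf 1|$ and $|x'_2-p_2|$ are $O(|p|H^{-2})$. Also $|p|^2=|p^*|^2+O(|p|^2H^{-2})$. Hence $F_4\ge1-O(|p|^2H^{-2})$, which is positive for large $|p|$. $\square$

*Proof of Lemma 2.* Here $H$ is of exact order $t^{2\delta}$. Since $\lambda=2\pi+O(\eta)$, we have $F_0\le-1/2$ for large $t$.

For $i=1,2,3$, the point $o_i$ is within $\eta$ of an integer point of norm $O(t)$. Therefore

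$$|w-\mathbf 1|\le|\phi-\mathbf 1|+|e^{\mathrm i\lambda x}-e^{\mathrm i\lambda o_i}|+|e^{\mathrm i\lambda o_i}-\mathbf 1|\le7|x-o_i|+Ct\eta .$$

So $|w-\mathbf 1|^2\le98|x-o_i|^2+Ct^2\eta^2$. Also $|D(p)|\le Ct^{\delta-1}\eta$. It follows that

$$F_i\le Ct^{8\delta}t^{2\delta-2}\eta^2-1=Ct^{-2}-1\le-1/2 .$$

Finally, suppose that $F_4>-1/2$. Then $|x|^2<|p|^2-1/4$, and each of $|w-\mathbf 1|$, $|D(x)|$ and $|x_2-p_2|$ is at most $\sqrt2|p|/H=O(t^{1-2\delta})$. Since $|x|=O(t)$, we have $w=e^{2\pi\mathrm ix}+O(t\eta)$. Hence $x$ is within $O(t^{1-2\delta})$ of an integer point $x^*$, and

$$D(x^*)=O(t^{-\delta}),\qquad x_2^*-p_2^*=o(1),\qquad|x^*|^2\le|p^*|^2-\tfrac14+o(1).$$

For large $t$, then, $x^*$ is an integer zero with $x_2^*=p_2^*$ and $|x^*|<|p^*|$. This contradicts the minimality of $p^*$. $\square$

### B.2 Bounds for one transition

*Proof of Lemma 3.* We have $h(\beta)=\mathrm E[\hat f(u)\mid\beta]$. Set

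$$v(\beta)=\mathrm E\big[\{f(\beta)-\hat f(u)\}^2\mid\beta\big]=\{f(\beta)-h(\beta)\}^2+\mathrm{Var}(\hat f\mid\beta).$$

Then $\int v\,d\pi=\mathcal E(f)$ and $(f-h)^2\le v$.

The law of $u$ given $\beta$ is nondegenerate normal with smooth parameters, and $\hat f$ is bounded. We may therefore differentiate under the integral to obtain

$$\partial_\xi h=\mathrm{Cov}\big(\hat f,\ \partial_\xi\log\pi(\beta,u)\mid\beta\big).$$

By the Cauchy–Schwarz inequality, it remains to bound the conditional $L_2$ norm of $\partial_\xi\log\pi(\beta,u)$. This derivative is a finite sum with one term for each equation of the model. Each term is the error in that equation times the derivative of its regression function, with $u$ held fixed.

The terms from (a) are $(y_j-\beta^{\mathsf T}\zeta_j)\,\xi^{\mathsf T}\zeta_j$. Given $\beta$ and $y$, the vector $(\zeta_j,\ y_j-\beta^{\mathsf T}\zeta_j)$ is a standard normal vector conditioned on its inner product with $(\beta,1)$ being $y_j$. Its mean has norm at most $|y_j|$ and its covariance is at most $I$. These terms therefore have $L_2$ norm at most $C|\xi|$.

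In (b)–(f), the nonzero derivatives of the regression functions have the forms

$$\xi_i,\qquad\xi_1T_j,\qquad\xi_iQ_\mu,\qquad\xi_1B^j_{li},\qquad\sum_i\xi_iB^K_{li}.$$

Since $|\xi_1|\le|\Omega\xi|$ and $|\Omega_{li}|\le\langle\beta\rangle^2$, we have $|\xi_1A_{li}|\le\langle\beta\rangle^2|A\xi|$. By (7), each of the listed quantities is therefore at most

$$C(1+|\varepsilon|)\,\langle\beta\rangle^\Delta\langle\beta_1\rangle^K\big\{|\xi|+\langle\beta_1\rangle^K|A\xi|\big\}$$

in absolute value. As $\varepsilon$ is standard normal given $\beta$, (8) follows. The bound $|A\xi|\le C\langle\beta\rangle^\Delta|\xi|$ then gives (9). $\square$

*Proof of Lemma 4.* Put $\xi=\beta'-\beta$. Since $|\beta_1-t|\le1$, the first line of (7) gives $T_K\ge t^K/2$ for large $t$.

The two errors in the equation $Q_i=\beta_iT_K+\varepsilon$ differ by $\xi_iT_K$. Hence $|\xi|T_K\le2\sqrt t$, which proves $|\xi|\le Ct^{1/2-K}$.

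Similarly, the equations (f) give $|B^K\xi|\le2\sqrt t$, where $B^K$ is the matrix with entries $B^K_{li}$. By (7) and $|\beta|\le2t^2$,

$$B^K=\beta_1^KT_KA(\beta)+O\big(t^{K+2\Delta+1/2}\big).$$

It follows that $|A(\beta)\xi|\le Ct^{2\Delta+1-2K}$. Lemma 2 gives $G(\beta)\ge2^{-6}$, so

$$|\Omega(\beta)\xi|\le Ct^{2\Delta+1-2K}.$$

This bounds the changes in $p$, $\lambda$ and $r$. For the phase,

$$\partial_\xi\phi=e^{-\mathrm i\lambda x}\big(\xi_w-\mathrm i\lambda w\xi_x-\mathrm ixw\xi_\lambda\big).$$

Within distance one of $\beta$, the quantities $w$ and $\lambda$ are bounded and $|x|\le Ct^2$. Thus $|\partial_\xi\phi(\beta)|\le Ct^2|\Omega(\beta)\xi|$, and the second derivatives of $\phi$ are $O(t^4)$ there. Taylor's theorem gives

$$|\phi(\beta')-\phi(\beta)|\le Ct^{2\Delta+3-2K}+Ct^{5-2K}\le Ct^{2\Delta+3-2K}.\qquad\square$$

## References

ANDRIEU, C., LEE, A., POWER, S. and WANG, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *The Annals of Statistics*, **50** 3592–3618.

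BAKRY, D., GENTIL, I. and LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

BHATNAGAR, N., BOGDANOV, A. and MOSSEL, E. (2010). The computational complexity of estimating convergence time. arXiv:1007.0089.

BROWN, A. (2026). Convergence of independence Metropolis-Hastings algorithms in high dimensions: Iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.

BROWN, A., ROSENTHAL, J. S. and ZHOU, Q. (2026). Markov chain CLTs: Resolving open problems. arXiv:2609.07819.

CUBITT, T. S., PEREZ-GARCIA, D. and WOLF, M. M. (2015). Undecidability of the spectral gap. *Nature*, **528** 207–211.

DIACONIS, P. and STROOCK, D. (1991). Geometric bounds for eigenvalues of Markov chains. *The Annals of Applied Probability*, **1** 36–61.

GAMARNIK, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, **27** 272–293.

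GELMAN, A. (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Analysis*, **1** 515–533.

GINÉ, E., GÖTZE, F. and MASON, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *The Annals of Probability*, **25** 1514–1531.

HÄGGSTRÖM, O. and ROSENTHAL, J. S. (2007). On variance conditions for Markov chain CLTs. *Electronic Communications in Probability*, **12** 454–464.

HOBERT, J. P., JONES, G. L., PRESNELL, B. and ROSENTHAL, J. S. (2002). On the applicability of regenerative simulation in Markov chain Monte Carlo. *Biometrika*, **89** 731–743.

KIPNIS, C. and VARADHAN, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, **104** 1–19.

LIU, J. S., WONG, W. H. and KONG, A. (1994). Covariance structure of the Gibbs sampler with applications to comparisons of estimators and augmentation schemes. *Biometrika*, **81** 27–40.

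MATIYASEVICH, Y. V. (1993). *Hilbert's Tenth Problem*. MIT Press.

MYKLAND, P., TIERNEY, L. and YU, B. (1995). Regeneration in Markov chain samplers. *Journal of the American Statistical Association*, **90** 233–241.

NAGAEV, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory of Probability and Its Applications*, **2** 378–406.

RICHARDSON, D. (1968). Some undecidable problems involving elementary functions of a real variable. *The Journal of Symbolic Logic*, **33** 514–520.

ROMÁN, J. C. and HOBERT, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. *The Annals of Statistics*, **40** 2823–2849.

SMOLA, D. M. (2026). MCMC can see can't see. arXiv:2610.20020.

SOARE, R. I. (1987). *Recursively Enumerable Sets and Degrees*. Springer.

TAN, A. and HOBERT, J. P. (2009). Block Gibbs sampling for Bayesian random effects models with improper priors: Convergence and regeneration. *Journal of Computational and Graphical Statistics*, **18** 861–878.
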